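# Piecewise Affine Decision Rules Are Optimal for Multistage Robust Linear Optimization with Fixed Recourse over Any Convex Uncertainty Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhen, den Hertog, and Sim (2018) used Fourier–Motzkin elimination to make adjustable robust linear problems with fixed recourse static, and to prove that piecewise affine decision rules are optimal in two stages. They left open the structure of optimal multistage rules and the treatment of integer adjustable variables. We address both questions when each stage observes everything observed before it. For continuous adjustable variables and any convex uncertainty set, including curved sets that couple the stages, continuous piecewise affine rules are optimal. They are obtained from an exact static reformulation over the original uncertainty set with at most $2PM^P$ robust linear constraints. Here $M$ is the number of constraints, $P=\prod_t(n_t+1)$, and $n_t$ is the number of adjustable variables in stage $t$. The exponent $P$ is optimal among reformulations that are affine in the uncertain parameters and valid for all polytopes simultaneously. Piecewise affine rules, possibly discontinuous, remain optimal with bounded integer variables and finite unions of convex uncertainty sets. For convex sets and bounded mixed-integer adjustable variables, we also obtain an exact static bilinear reformulation.

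**Keywords:** Fourier–Motzkin elimination • multistage robust optimization • piecewise affine decision rules • integer recourse

## 1. Introduction

Adjustable robust optimization (ARO), introduced by Ben-Tal et al. (2004), lets decisions respond to uncertain parameters as these are observed. Its decision variables are functions, and many solution methods restrict them to a convenient class. Affine rules are optimal for certain structured multistage problems (Bertsimas et al. 2010, Iancu et al. 2013), but not in general. Much work therefore uses piecewise affine rules, either directly (Bertsimas and Georghiou 2015, Thomä et al. 2026) or through partitions of the uncertainty set (Postek and den Hertog 2016, Bertsimas and Dunning 2016). This raises the question of whether the piecewise affine class contains an optimal rule at all.

Zhen et al. (2018) answer this question for two-stage problems with fixed recourse. Their Theorem 1 shows that Fourier–Motzkin elimination (FME) removes the adjustable variables exactly. Their Theorem 3 deduces that piecewise affine rules are optimal for every uncertainty set. They also give a multistage elimination step, which replaces the uncertainty set by a set of pairs of scenarios. For $N$ adjustable variables and $M$ constraints, this leads to at most $M^{2^N}$ constraints over augmented sets. They list the structure of optimal multistage rules, and the extension to integer adjustable variables, as open directions.

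Two multistage cases are understood. For polyhedral uncertainty, piecewise affine rules can be obtained from quantifier elimination for linear inequalities (Weispfenning 1988); Bemporad et al. (2003) and Raković et al. (2006) give related constructions in control. For continuous decisions and a product of stagewise sets, the worst case over the future only shifts right-hand sides, so polyhedral structure is again preserved (cf. Kolmanovsky and Gilbert 1998). The recent exactness results of Qi and Yang (2026) and arXiv:2612.13389 concern two stages. To our knowledge, the question has remained open for curved sets that couple the stages, even for a single ellipsoid. For such sets, the bounds that elimination places on a decision are nonlinear functions of the observations.

We show that these nonlinear bounds never force a nonlinear rule. Each final inequality of the elimination has a certificate made of affine functions, and the finitely many certificates can be merged into one policy. We prove the following.

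1. For continuous recourse and any convex uncertainty set, the multistage problem has an exact static linear reformulation over the *original* set, with at most $2PM^P$ robust constraints (Theorem 1). We have $P\le 2^N$, and $P$ is polynomial in $N$ for a fixed number of stages.

2. Under the same assumptions, continuous piecewise affine rules are optimal. Their number of pieces is bounded independently of the uncertainty set and its dimension (Theorem 2).

3. The exponent $P$ is optimal among uniform static reformulations (Definition 1), even with arbitrary auxiliary variables. Optimal rules can require a number of pieces that is doubly exponential in $N$ (Theorem 3).

4. Piecewise affine rules, possibly discontinuous, are optimal for problems with bounded integer variables over finite unions of convex sets (Theorem 4). If the set is convex and all adjustable variables are bounded, there is an exact static bilinear reformulation (Theorem 5).

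Several tools are classical. Eliminating a block of variables through extreme rays gives singly exponential descriptions in two stages (Balas 1998; see also Khanna 2026). Our affine certificates are analogous to the nonanticipativity multipliers of Rockafellar and Wets (1976). Doubly exponential lower bounds for quantifier elimination in general formulas are due to Weispfenning (1988) and Davenport and Heintz (1988).

Section 2 derives the static reformulation. Section 3 treats optimal rules and lower bounds. Section 4 admits integer variables, Section 5 examines the assumptions, and Section 6 concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$. A *cell* is the solution set of finitely many strict or weak linear inequalities. A *semilinear* set is a finite union of cells. Semilinear sets are closed under Boolean operations and, by FME, under projection. A map is *piecewise affine* if its domain has a finite partition into cells on each of which it is affine. Its *pieces* are the distinct affine maps used. Uncertainty sets are nonempty, but need not be closed or bounded.

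## 2. Multistage Robust Optimization via Fourier–Motzkin Elimination

The here-and-now decision $x\in X$ is made first, and the uncertain vector $z$ lies in $\mathcal W\subseteq\mathbb R^I$. Fix $0=k_0\le k_1\le\dots\le k_T\le I$, and let $\Pi_tz$ consist of the first $k_t$ coordinates of $z$. In stage $t\in[T]$, a vector $y_t\in\mathbb R^{n_t}$, $n_t\ge1$, is chosen after observing $\Pi_tz$. A *policy* is any map
$$y(z)=(y_1(\Pi_1z),\dots,y_T(\Pi_Tz))\in\mathbb R^N,\qquad N=\textstyle\sum_t n_t .$$
The problem is to minimize $c'x$ over
$$\mathcal X(\mathcal W)=\{x\in X\mid \exists\text{ policy }y:\ f_i(x,z)+b_i'y(z)\ge0\ \ \forall z\in\mathcal W,\ i\in[M]\}.\tag{1}$$
Here $f_i(x,z)$ is the $i$th component of $A(z)x-d(z)$, the maps $A$ and $d$ are affine, and the vectors $b_i$ are constant. Worst-case recourse costs are included through an epigraph variable.

We call a class of rules *optimal* if restricting policies to it leaves $\mathcal X(\mathcal W)$ unchanged. We impose no regularity on policies. The ones we construct are measurable and bounded on compact sets, as Zhen et al. (2018) require. Put
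$$P_t=\prod_{s=t}^T(n_s+1),\qquad P_{T+1}=1,\qquad P=P_1 .$$

**Definition 1.** A *uniform static reformulation with $K$ robust constraints* consists of a set $\Omega$ and functions $h_k(x,a,z)$, $k\in[K]$, that are affine in $z$. Neither $\Omega$ nor the $h_k$ may depend on $\mathcal W$, and for every polytope $\mathcal W$,
$$\mathcal X(\mathcal W)=\{x\mid\exists a:\ (x,a)\in\Omega,\ h_k(x,a,z)\ge0\ \ \forall z\in\mathcal W,\ k\in[K]\}.\tag{2}$$

We record eliminations by trees.

**Definition 2.** A *staged tree* is a finite rooted tree whose nodes have levels in $[T+1]$. The children of a node of level $t$ have level $t+1$, and the leaves are exactly the nodes of level $T+1$.

- A family of scenarios $z^v\in\mathcal W$, one per leaf $v$, is *consistent* if $\Pi_tz^v=\Pi_tz^{v'}$ whenever $v$ and $v'$ have a common ancestor of level $t\le T$.
- Given affine functions $g_v$ on $\mathbb R^I$, one per leaf, let $g_w$ be their sum over the leaves in the subtree of node $w$. The family is *balanced* if $g_w$ depends only on $\Pi_{t-1}z$ for every node $w$ of level $t$, and $g_w=0$ when $t=1$.

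Balancedness is a system of linear equations in the coefficients of the $g_v$.

In the following algorithm, each leaf has a label $i(v)\in[M]$ and a weight $\mu_v>0$. For a tree or subtree $\tau$, write $\beta(\tau)=\sum_v\mu_vb_{i(v)}$, summed over its leaves. Let $\beta_t(\tau)$ be the block of $\beta(\tau)$ that multiplies $y_t$.

**Algorithm 1** (Multistage Elimination with Affine Certificates).

1. Let $\mathcal T_{T+1}$ consist of $M$ single leaves, with labels $1,\dots,M$ and weight one.
2. For $t=T,\dots,1$, take one generator $\omega$ of each extreme ray of
$$\Big\{\omega\ge0\ \Big|\ \sum_{\tau\in\mathcal T_{t+1}}\omega_\tau\beta_t(\tau)=0\Big\}.$$
Attach copies of the trees $\tau$ with $\omega_\tau>0$ to a new root of level $t$, multiplying their leaf weights by $\omega_\tau$. The resulting trees form $\mathcal T_t$.
3. For every tree in $\mathcal T_1\cup\dots\cup\mathcal T_{T+1}$, introduce a separate balanced family $(g_v)$, whose coefficients are here-and-now variables. For each leaf impose
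$$\mu_vf_{i(v)}(x,z)\ge g_v(z)\qquad\forall z\in\mathcal W.\tag{3}$$

The analysis needs two lemmas. The first is the standard sandwich theorem.

**Lemma 1.** *Let $F_1,\dots,F_p$ be real-valued convex functions on a nonempty convex set $D\subseteq\mathbb R^k$. Each has an affine minorant on $D$. If $g$ is affine and $g\le\sum_jF_j$ on $D$, then $g=\sum_jg_j$ on $\mathbb R^k$ for some affine functions $g_j$ with $g_j\le F_j$ on $D$.*

**Proof.** A subgradient at a relative interior point of $D$ gives an affine minorant (Rockafellar 1970, Theorem 23.4).

The second claim is trivial for $p=1$. For $p\ge2$, the function $H=g-\sum_{j\ge2}F_j$ is concave and $H\le F_1$. Separate the strict epigraph of $F_1$ from the hypograph of $H$ by a hyperplane in $\operatorname{aff}(D)\times\mathbb R$. Both sets project onto $D$, so a vertical separating hyperplane would contain $D\times\mathbb R$, which is impossible. The hyperplane is therefore the graph of an affine function $g_1$ with $H\le g_1\le F_1$. Extend $g_1$ affinely to $\mathbb R^k$ and apply induction to $g-g_1$. □

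**Lemma 2.** *Let $\mathcal W$ be convex. Consider a staged tree with root of level $t$ and an affine function $\phi_v$ at each leaf. Suppose that every consistent family satisfies*
$$\sum_v\phi_v(z^v)\ge\psi(u),\tag{4}$$
*where $u$ is the common value of $\Pi_{t-1}z^v$, the function $\psi$ is real-valued, and $\psi=0$ if $t=1$. Then some balanced family satisfies $g_v\le\phi_v$ on $\mathcal W$ for all $v$. For $t=1$, the converse also holds.*

**Proof.** Let $w$ be a node of level $s$, and let $u\in\Pi_{s-1}\mathcal W$. Define $F_w(u)$ as the infimum of $\sum_v\phi_v(z^v)$ over consistent families on the subtree of $w$ with $\Pi_{s-1}z^v=u$.

Choose $z\in\mathcal W$ with $\Pi_{s-1}z=u$. The constant family shows that $F_w(u)<\infty$. Any family in the infimum extends consistently to the whole tree by assigning $z$ to all other leaves, so (4) gives $F_w(u)>-\infty$. Moreover, $F_w$ is convex, being a partial infimum of an affine function over a convex set. If $s\le T$, concatenating families on the subtrees of the children gives
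$$\sum_{w'\text{ child of }w}F_{w'}(\Pi_sz)\ge F_w(\Pi_{s-1}z)\qquad\forall z\in\mathcal W.\tag{5}$$

At the root, choose an affine minorant of its function $F$, taking zero if $t=1$. By (5) and Lemma 1 with $D=\Pi_s\mathcal W$, an affine minorant at a node of level $s$ splits into affine minorants at its children that depend only on $\Pi_sz$. Continuing to the leaves gives a balanced family with $g_v(z)\le F_v(\Pi_Tz)\le\phi_v(z)$ on $\mathcal W$.

For the converse, take a balanced family and a consistent family. We claim that the sum of $g_v(z^v)$ over the leaves below $w$ equals $g_w(z^{v_0})$ for any leaf $v_0$ below $w$. This follows by upward induction, because the functions at the children of a node of level $s$ depend only on $\Pi_sz$, which is common to its leaves. At a root of level one, the sum is zero, which gives (4). □

**Theorem 1.** *Algorithm 1 yields a uniform static reformulation with $K\le2PM^P$ robust constraints. Apart from $x\in X$, all its constraints are linear in $x$ and the auxiliary variables. It is exact for every convex set $\mathcal W$.*

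**Proof.** *Size.* An extreme ray in Step 2 is determined by its support, which has at most $n_t+1$ elements. Hence $|\mathcal T_t|\le|\mathcal T_{t+1}|^{n_t+1}\le M^{P_t}$, and a tree in $\mathcal T_t$ has at most $P_t$ leaves. Since $P_{t+1}\le P_t/2$, we get $K\le\sum_tP_tM^{P_t}\le2PM^P$.

*Necessity.* Let $y$ be a feasible policy for $x$. Take $\tau\in\mathcal T_t$ and a consistent family on $\tau$. By construction, $\beta_s$ vanishes on every subtree whose root has level at most $s$. For $s\ge t$, the value of $y_s$ is common to the leaves below each node of level $s$. Its contribution therefore cancels when the constraints at the leaves are added with weights $\mu_v$. We obtain
$$\sum_v\mu_vf_{i(v)}(x,z^v)\ge-\sum_{s<t}\beta_s(\tau)'y_s .$$
The right-hand side depends only on the common value of $\Pi_{t-1}z^v$, and it is zero for $t=1$. Lemma 2 gives a balanced family satisfying (3).

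*Sufficiency.* Suppose that balanced families satisfying (3) are given. The subtree at any node $w$ of level $t$, in any of the trees, is a copy of a member $\tau\in\mathcal T_t$ with weights multiplied by some $\kappa_w>0$. Call $w$ an *occurrence* of $\tau$, and set
$$G_\tau(z)=\max\{g_w(z)/\kappa_w\mid w\text{ is an occurrence of }\tau\}.$$
Every $\tau$ occurs at its own root, so $G_\tau$ is finite. It depends only on $\Pi_{t-1}z$ and is zero if $t=1$.

Suppose that $\tau$ was built from the ray $\omega$. The children of an occurrence $w$ of $\tau$ are occurrences of the trees $\tau'$ in the support of $\omega$, with factors $\kappa_w\omega_{\tau'}$. Since $g_w$ is the sum of their functions, maximizing over $w$ gives
$$G_\tau\le\sum_{\tau'}\omega_{\tau'}G_{\tau'}\qquad\text{on }\mathbb R^I.\tag{6}$$

We construct a policy such that, for every $t\in[T+1]$,
$$\beta(\tau)'y(z)+G_\tau(z)\ge0\qquad\forall\tau\in\mathcal T_t,\ z\in\mathbb R^I.\tag{7}$$
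At level $t$, this system involves only $y_1,\dots,y_{t-1}$, and at level one it is trivial. Assume that it holds at level $t$. At level $t+1$ it is a linear system in $y_t$ whose right-hand side depends only on $\Pi_tz$. By Farkas' lemma, it is solvable if, for every ray $\omega$ in Step 2 and its tree $\tau$,
$$\beta(\tau)'y(z)+\sum_{\tau'}\omega_{\tau'}G_{\tau'}(z)\ge0 .$$
This follows from (6) and the induction hypothesis. Thus $y_t$ can be chosen as a function of $\Pi_tz$.

At level $T+1$, system (7) reads $b_i'y(z)+G_i(z)\ge0$. By (3), $G_i\le f_i(x,\cdot)$ on $\mathcal W$. Hence the policy is feasible. □

For an ellipsoid, each constraint (3) is a single second-order cone constraint. Theorem 1 also has a geometric consequence. If $\mathcal W$ is convex and $x\in\mathcal X(\mathcal W)$, then the inequalities (3) define a polyhedron $\widehat{\mathcal W}\supseteq\mathcal W$ with $x\in\mathcal X(\widehat{\mathcal W})$. Whenever the optimum is attained, some outer approximation of $\mathcal W$ by at most $2PM^P$ inequalities is therefore exact.

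## 3. Optimality of Decision Rules: Upper and Lower Bounds

### 3.1. Piecewise Affine Rules

System (7) is polyhedral even when $\mathcal W$ is not. This gives the structure of optimal rules.

**Theorem 2.** *Let $\mathcal W$ be convex and $x\in\mathcal X(\mathcal W)$.*

*(a) There is a feasible policy that is continuous and piecewise affine on $\mathbb R^I$, with at most $(2PM^P+1)^N$ pieces.*

*(b) Order the scalar adjustable variables in any way compatible with the stages. There is a feasible policy in which each variable is a convex or concave piecewise affine function of its observations and the preceding variables.*

**Proof.** (a) Expand the maxima in (7) at level $t+1$. This gives a system $Hy_t\ge r$ with at most $K$ rows, where $H$ is constant and $r$ is affine in $(\Pi_tz,y_1,\dots,y_{t-1})$. Choose its solution of minimum Euclidean norm.

We use the usual argument from parametric quadratic programming. By the optimality conditions and Carathéodory's theorem, this solution equals $H_J'\lambda$, where $J$ is a possibly empty set of at most $n_t$ independent rows and $\lambda=(H_JH_J')^{-1}r_J\ge0$. For each $J$, the conditions $\lambda\ge0$ and $HH_J'\lambda\ge r$ define a closed polyhedron of right-hand sides. These polyhedra cover all feasible right-hand sides, and the formulas agree on overlaps because the minimizer is unique. The solution is thus continuous and piecewise linear in $r$, with at most $(K+1)^{n_t}$ pieces. Composing over the stages proves (a).

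(b) Regard each scalar variable as a separate stage, with its observations unchanged. Then (7) gives finitely many lower and upper bounds on that variable, affine in its observations and the preceding variables. Take the largest lower bound if there is one. Otherwise take the smallest upper bound, or zero if there are no bounds. □

For $T=1$ and $k_1=I$, the scenarios for which a given $x$ admits a recourse decision form a polyhedron, so any uncertainty set can be replaced by its convex hull. Part (b) therefore contains Theorem 3 of Zhen et al. (2018).

**Example 1** (A Disc That Couples Two Periods). Minimize $x$ subject to
$$|z_1|+z_2\le y(z_1)\le x+z_2\qquad\text{whenever }z_1^2+z_2^2\le1 .$$
Eliminating $z_2$ gives the curved bounds
$$|z_1|+\sqrt{1-z_1^2}\le y(z_1)\le x-\sqrt{1-z_1^2}.$$
The optimal value is $\sqrt5$, and it is attained by the two-piece rule $y(z_1)=(|z_1|+\sqrt5)/2$. By symmetry, affine rules do no better than constant ones, which give $1+\sqrt2$. □

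### 3.2. Lower Bounds

In two stages, the doubly exponential growth of FME is caused by redundant constraints. With many stages, it cannot be avoided.

**Theorem 3.** *For all positive integers $n_1,\dots,n_T$ and $m$, there is an instance of (1) with at most $2Nm$ constraints such that:*

*(a) every uniform static reformulation has at least $m^P/P$ robust constraints;*

*(b) for some polytope $\mathcal W$, the instance is feasible and every feasible piecewise affine policy has at least $m^{P-1}$ pieces.*

**Proof.** The decision maker will divide $[0,1]$ into $P$ intervals, placing $n_t$ cuts in stage $t$. The variable $x$ plays no role.

*Indexing.* Identify the words $\sigma\in\prod_t\{0,\dots,n_t\}$ with $1,\dots,P$ in lexicographic order. For a variable index $(t,j)$, $j\in[n_t]$, let $\nu_{tj}(\sigma)$ be the number of words preceding $(\sigma_1,\dots,\sigma_{t-1},j,0,\dots,0)$. Add dummy indices $\bot,\top$ with $y_\bot=0$, $y_\top=1$, $\nu_\bot=0$, and $\nu_\top=P$.

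Let $\ell(\sigma)=(t,\sigma_t)$ for the last $t$ with $\sigma_t>0$, or $\bot$ if there is none. Let $r(\sigma)=(t,\sigma_t+1)$ for the last $t$ with $\sigma_t<n_t$, or $\top$ if there is none. Call $\theta(\sigma)=(\ell(\sigma),r(\sigma))$ the *type* of $\sigma$. Distinguishing $\sigma_T=0$, $\sigma_T=n_T$, and the remaining values shows that there are at most $2(N-n_T+1)+n_T-1\le2N$ types. We use three facts.

- (i) $\nu_{\ell(\sigma)}(\sigma)=\sigma-1$ and $\nu_{r(\sigma)}(\sigma)=\sigma$.
- (ii) For $\sigma<P$, we have $r(\sigma)=\ell(\sigma+1)$. If this index belongs to stage $t$, the two words share their first $t-1$ letters.
- (iii) If distinct words have the same type, neither index of that type is a dummy. For either index, of stage $t$ say, the words differ within their first $t-1$ letters.

The first two follow from the lexicographic order. The third holds because an index of stage $t$ determines letters $t,\dots,T$, and a dummy determines the whole word.

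*The instance.* For $u\in\mathbb R^{P\times m}$, put $\varphi_\sigma(u)=\max_iu_{\sigma i}$, and let
$$U=\Big\{u\ge0\ \Big|\ \sum_\sigma\varphi_\sigma(u)\le1\Big\}.$$
Set $\Lambda_j=\sum_{\sigma\le j}\varphi_\sigma$ for $0\le j<P$, and $\Lambda_P=1$. Define $\rho_{\sigma i}(u)=u_{\sigma i}$ for $\sigma<P$, and $\rho_{Pi}=1-\Lambda_{P-1}$. On $U$, these functions are concave, take values in $[0,1]$, and satisfy
$$u_{\sigma i}\le\rho_{\sigma i}(u),\qquad\max_i\rho_{\sigma i}=\Lambda_\sigma-\Lambda_{\sigma-1}.$$

The uncertain vector is $z=(u,p^1,\dots,p^{T-1},\xi)$, and stage $t$ observes $(u,p^1,\dots,p^{t-1})$. The constraints are
$$y_r(z)-y_\ell(z)\ge\xi_{\theta i}\qquad\text{for each type }\theta=(\ell,r)\text{ and }i\in[m].\tag{8}$$
In a *$\sigma$-scenario*, $u\in U$, each $p^t$ is the unit vector indexed by $(\sigma_1,\dots,\sigma_t)$, and
$$0\le\xi_{\theta(\sigma)i}\le\rho_{\sigma i}(u),\qquad \xi_{\theta i}=-(2P+2)\quad\text{for }\theta\ne\theta(\sigma).$$
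Let $\mathcal W$ be the convex hull of all these scenarios. It is a polytope.

*Feasibility.* Write $z\in\mathcal W$ as the mean of a finitely supported random scenario, with word $\tilde\sigma$ and first component $\tilde u$. Let $\tilde\sigma'$ be an independent copy of $\tilde\sigma$. Define
$$y_{tj}(z)=\mathbb E\,\Lambda_{\nu_{tj}(\tilde\sigma)}(u)+\mathbb E\big[\nu_{tj}(\tilde\sigma)\,\mathbf 1\{\tilde\sigma,\tilde\sigma'\text{ differ in their first }t-1\text{ letters}\}\big].$$
This depends only on $u$ and the distribution of the first $t-1$ letters, which is $p^{t-1}$ when $t\ge2$. It therefore defines a policy.

Fix $\theta=(\ell,r)$ and $i$. Let $\pi_\sigma=\Pr(\tilde\sigma=\sigma)$ and $q=\Pr(\theta(\tilde\sigma)\ne\theta)$. In the rest of this step, sums run over the words of type $\theta$. By (i), the first terms contribute at least $\sum\pi_\sigma\rho_{\sigma i}(u)-q$ to $y_r-y_\ell$.

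For the second terms, (i) and (iii) show that the difference of the integrands is $\mathbf 1\{\tilde\sigma\ne\tilde\sigma'\}$ when both words have type $\theta$. Otherwise it is at least $-P$, and this event has probability at most $2q$. The second terms thus contribute at least $\sum\pi_\sigma(1-q-\pi_\sigma)-2Pq$. Together,
$$y_r-y_\ell\ge\sum\big[\pi_\sigma\rho_{\sigma i}(u)+\pi_\sigma(1-\pi_\sigma)\big]-(2P+2)q .$$
Put $\eta_\sigma=\mathbb E[\rho_{\sigma i}(\tilde u)\mathbf 1\{\tilde\sigma=\sigma\}]$. Then $\eta_\sigma\le\pi_\sigma$. Nonnegativity and Jensen's inequality give $\eta_\sigma\le\rho_{\sigma i}(u)$. Each bracket is therefore at least $\eta_\sigma$. Since $\xi_{\theta i}\le\sum\eta_\sigma-(2P+2)q$, constraint (8) holds.

*Part (a).* For arbitrary $u$, let $\zeta_\sigma(u)$ be the point formed like a $\sigma$-scenario with $\xi_{\theta(\sigma)i}=u_{\sigma i}$. It is affine in $u$ and lies in $\mathcal W$ when $u\in U$. If a policy is feasible at all $P$ points $\zeta_\sigma(u)$, then (8) gives
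$$y_{r(\sigma)}(\zeta_\sigma(u))-y_{\ell(\sigma)}(\zeta_\sigma(u))\ge\varphi_\sigma(u).$$
By (ii), the left-hand sides telescope to one. Hence $\sum_\sigma\varphi_\sigma(u)\le1$.

Take a uniform static reformulation and a pair $(x,a)$ that satisfies it for $\mathcal W$. Define
$$\widehat U=\{u\mid h_k(x,a,\zeta_\sigma(u))\ge0\ \ \forall k\in[K],\ \sigma\in[P]\}.$$
For $u\in\widehat U$, the same pair satisfies the reformulation for the polytope $\operatorname{conv}\{\zeta_\sigma(u)\mid\sigma\in[P]\}$. It follows that
$$U\subseteq\widehat U\subseteq\Big\{u\ \Big|\ \sum_\sigma\varphi_\sigma(u)\le1\Big\}.$$
For a map $\iota:[P]\to[m]$, consider the point with $u_{\sigma\iota(\sigma)}=1/P$ and all other entries $1/(2P)$. Near this point, the first and last sets both coincide with the half-space $\sum_\sigma u_{\sigma\iota(\sigma)}\le1$. Thus $\widehat U$ has at least $m^P$ facets, so $KP\ge m^P$.

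*Part (b).* For $u\in U$, repeat the telescoping argument with $\xi_{\theta(\sigma)i}=\rho_{\sigma i}(u)$. The right-hand sides now sum to one, so all $P$ inequalities are tight. On the scenario with word $P$, this forces
$$y_{Tn_T}=\Lambda_{P-1}(u)=\sum_{\sigma<P}\max_iu_{\sigma i}.$$
This function agrees with $m^{P-1}$ distinct linear functions on nonempty open subsets of $U$. The observation is affine in $u$, so each of them requires its own piece. □

For fixed stage sizes, Theorems 1 and 3 determine the worst-case number of robust constraints in a uniform static reformulation as $\Theta(M^P)$. With one variable per stage and $M\le4N$, a policy can require $2^{2^N-1}$ pieces. These bounds are in terms of the numbers of constraints and adjustable variables. The dimension of $z$ in the construction is of order $mP$.

## 4. Extension to Integer Adjustable Variables

We now regard each scalar variable as a stage, so that $T=N$. Given $\mathcal J\subseteq[N]$ and a positive integer $R$, we add to (1) the requirement
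$$y_t(z)\in\mathbb Z\cap[-R,R]\qquad\forall z\in\mathcal W,\ t\in\mathcal J.$$
Denote the resulting feasible set by $\mathcal X^{\rm int}(\mathcal W)$.

The feasible decisions are no longer convex, so we work with the sets on which a requirement fails. An *obstacle* is a convex set of pairs (parameters, decisions) whose section in the decisions is open for each fixed parameter vector. Finite intersections and coordinate projections of obstacles are obstacles.

### 4.1. Elimination and Selection

Let $C_1,\dots,C_m$ be obstacles. Write their points as $(u,s)$, where $s$ is the last decision coordinate. Each section $C_i(u)=\{s\mid(u,s)\in C_i\}$ is an open interval, possibly empty. For distinct $i,j\in[m]$, define
$$\begin{aligned}
E_{ij}&=\{u\mid C_i(u)\cap C_j(u)\ne\varnothing\},\\
E_{0i}&=\{u\mid C_i(u)\text{ is unbounded below}\},\\
E_{i,m+1}&=\{u\mid C_i(u)\text{ is unbounded above}\}.
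\end{aligned}$$
Let $\Gamma(u)$ be the directed graph on $\{0,\dots,m+1\}$ that contains an arc exactly when $u$ belongs to the corresponding set.

**Lemma 3.** *The intervals $C_i(u)$ cover $\mathbb R$ if and only if $\Gamma(u)$ has a path from $0$ to $m+1$. The set of such $u$ is a finite union of obstacles.*

**Proof.** The union of the intervals along a path is connected and unbounded in both directions, so it is $\mathbb R$. If there is no path, split the intervals according to whether their indices are reachable from $0$. The two unions are disjoint open sets, the first bounded above and the second bounded below. They cannot cover the connected set $\mathbb R$.

For $i,j\in[m]$, the set $E_{ij}$ is a projection of $C_i\cap C_j$, hence an obstacle. The sets $E_{0i}$ and $E_{i,m+1}$ are convex. An open convex set that contains a ray contains the parallel ray from each of its points. For fixed parameters, the decision section of either set is therefore empty or equal to the projection of the decision section of $C_i$. It is open in both cases. The second claim follows by intersecting along each simple path and taking the union over paths. □

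The next lemma is a form of lexicographic separation (cf. Martínez-Legaz and Singer 1987).

**Lemma 4.** *If finitely many convex subsets of $\mathbb R^k$ have empty intersection, they have convex semilinear supersets with empty intersection.*

**Proof.** Let $D$ and $D'$ be disjoint convex sets. We find a convex semilinear set that contains $D$ and misses $D'$, by induction on $k$. This is trivial if either set is empty, which covers $k=0$. Otherwise, weakly separate them by a hyperplane $H$. By induction, some convex semilinear $S\subseteq H$ contains $D\cap H$ and misses $D'\cap H$. The union of $S$ with the open half-space on the side of $D$ has the required properties.

For a finite family, enlarge the sets one at a time, separating each from the intersection of the others. □

We can now replace an arbitrary selection by a piecewise affine one.

**Lemma 5.** *Let $C_1,\dots,C_m\subseteq\mathbb R^k\times\mathbb R$ be obstacles with one decision coordinate. If $\bigcup_iC_i(u)\ne\mathbb R$ for every $u$, then some piecewise affine function on $\mathbb R^k$ has a graph that misses all the $C_i$.*

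**Proof.** By Lemma 3, the convex sets $E_{ij}$ along any potential simple path from $0$ to $m+1$ have empty intersection. Apply Lemma 4 to each path. For each arc, intersect the supersets obtained from the paths that use it. This gives semilinear sets $\widehat E_{ij}\supseteq E_{ij}$ whose graph $\widehat\Gamma(u)$ has no path from $0$ to $m+1$, for any $u$.

Partition $\mathbb R^k$ into finitely many cells on which $\widehat\Gamma$ is constant. Fix such a cell $Q$, and let $\mathcal A\subseteq[m]$ contain the indices reachable from $0$.

For $i\in\mathcal A$, the function $\sup C_i(u)$ is finite and concave on the convex set $\{u\in Q\mid C_i(u)\ne\varnothing\}$. By Lemma 1 it has an affine majorant $\overline s_i$; take zero if that set is empty. Similarly, for $j\in[m]\setminus\mathcal A$, choose an affine minorant $\underline s_j$ of $\inf C_j(u)$. For such $i$ and $j$, the sets $C_i\cap(Q\times\mathbb R)$ and $C_j$ are disjoint. Lemma 4 gives a semilinear set $S_{ij}$ that contains the first and misses the second.

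Inside $Q\times\mathbb R$, define
$$S=\{s<0,\ s<\underline s_j(u)\ \ \forall j\notin\mathcal A\}\ \cup\ \bigcup_{i\in\mathcal A}\Big(\{s\le\overline s_i(u)\}\cap\bigcap_{j\notin\mathcal A}S_{ij}\Big).$$
For $u\in Q$, the section $S(u)$ is nonempty and bounded above. It contains $C_i(u)$ for $i\in\mathcal A$ and misses $C_j(u)$ for $j\notin\mathcal A$.

Put $\phi(u)=\sup S(u)$. Each cell of the semilinear set $S$ contributes, on its projection, a minimum of finitely many affine functions. Hence $\phi$ is piecewise affine. For $i\in\mathcal A$, the open subset $C_i(u)$ of $S(u)$ cannot contain the supremum. For $j\notin\mathcal A$, the closed complement of $C_j(u)$ contains $S(u)$, and thus its supremum. Combining the cells $Q$ completes the proof. □

### 4.2. Optimal Rules and Static Reformulation

**Theorem 4.** *Let $\mathcal W$ be a finite union of convex sets. Every $x\in\mathcal X^{\rm int}(\mathcal W)$ has a feasible piecewise affine policy whose integer components are piecewise constant. This remains true if the coefficients of the integer variables depend affinely on $z$.*

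**Proof.** Fix $x$. For each convex set $\mathcal W'$ in the union, each $i\in[M]$, and each integer vector $q\in[-R,R]^{\mathcal J}$, form the obstacle defined by three conditions:

- $z\in\mathcal W'$;
- $|y_t-q_t|<1/2$ for all $t\in\mathcal J$;
- constraint $i$ is violated when $y_{\mathcal J}$ is replaced by $q$.

For $t\in\mathcal J$, add the obstacles $\{y_t<-R\}$, $\{y_t>R\}$, and $\{k<y_t<k+1\}$ for $k=-R,\dots,R-1$. Let $L_{N+1}$ be the union of all these obstacles. A policy whose graph avoids $L_{N+1}$ is feasible. Conversely, a feasible policy avoids $L_{N+1}$ once each $y_t$ is set to zero outside $\Pi_t\mathcal W$.

Let $\Pi_{N+1}$ be the identity. For $t=N,\dots,1$, define
$$\begin{aligned}
V_t&=\{(\Pi_tz,y_1,\dots,y_t)\mid(\Pi_{t+1}z,y_1,\dots,y_t)\in L_{t+1}\},\\
L_t&=\{u\mid(u,s)\in V_t\ \ \forall s\in\mathbb R\}.
\end{aligned}\tag{9}$$
By Lemma 3, all these sets are finite unions of obstacles. A policy that avoids $L_{t+1}$ for every $z$ also avoids $V_t$, because its first $t$ components depend only on $\Pi_tz$. It then avoids $L_t$. Feasibility of $x$ therefore implies $L_1=\varnothing$.

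Now suppose that piecewise affine rules $y_1,\dots,y_{t-1}$ avoid $L_t$ for every $z$. Partition the space of observations $\Pi_tz$ into cells on which these rules are affine. On each cell, substitute the rules into the obstacles forming $V_t$ and restrict the observations to the cell. The resulting sets are obstacles with the single decision coordinate $y_t$. They cover no vertical line, because $L_t$ is avoided. Lemma 5 gives a piecewise affine rule $y_t$ on the cell that avoids $V_t$, and hence $L_{t+1}$.

Induction gives a piecewise affine policy that avoids $L_{N+1}$. Finally, an integer-valued affine function on a cell is constant. □

For bounded variables, the same recursion has a static form.

**Theorem 5.** *Suppose that the recourse is fixed and that all adjustable variables are restricted to $[-R,R]$. Then $\mathcal X^{\rm int}$ has a uniform static reformulation that is exact for every convex $\mathcal W$. Its auxiliary variables are continuous and range over a polyhedron. Its robust constraints are affine in $x$ for fixed auxiliary variables, and affine in the auxiliary variables for fixed $x$.*

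**Proof.** Use the basic obstacles
$$\{z\in\mathcal W,\ f_i(x,z)+b_i'y<0\},\qquad\{z\in\mathcal W,\ k<y_t<k+1\},$$
for $i\in[M]$, $t\in\mathcal J$, and $k=-R,\dots,R-1$. Apply (9) with $s$ restricted to $[-R,R]$. As before, feasibility implies $L_1=\varnothing$. The converse follows by choosing each $y_t$ pointwise outside $V_t$.

Suppose that $V_t$ is a finite union of obstacles $C_i$. Their sections at $u$ cover $[-R,R]$ exactly when there are distinct indices $i_1,\dots,i_p$ and numbers $s_1,\dots,s_{p-1}$ such that
$$(u,s_{j-1})\in C_{i_j},\quad(u,s_j)\in C_{i_j}\qquad\forall j\in[p],\tag{10}$$
where $s_0=-R$ and $s_p=R$. Indeed, a finite cover by open intervals contains such a chain, and the segments of a chain form a connected set containing both endpoints. Each index sequence defines an obstacle in $u$, so the recursion continues.

Represent an index sequence by a node of level $t$ with $2p$ children, one for each membership in (10). Label each edge with its test value, $s_{j-1}$ or $s_j$. Expand the children recursively, using new test variables in each copy. This gives finitely many staged trees with roots of level one, independent of $x$ and $\mathcal W$. Each leaf $v$ carries a basic obstacle $O_v$ and the vector $y^v(s)$ of test values along its path.

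The projection in (9) lets the children of a node of level $t$ use different scenarios, provided that they agree on $\Pi_tz$. By induction on the levels, $L_1\ne\varnothing$ exactly when some tree admits test values $s$ and a consistent family with $(z^v,y^v(s))\in O_v$ at every leaf.

For a fixed tree, these leaf conditions are finitely many strict inequalities
$$\phi_e(x,z^{v(e)})+\gamma_e's<0,$$
where $v(e)$ is the leaf of inequality $e$, the vector $\gamma_e$ is constant, and $\phi_e$ is affine in each argument separately. As $s$ and the consistent family vary, the vector of left-hand sides ranges over a nonempty convex set. This set misses the open negative orthant exactly when some $\mu\ge0$ with $\sum_e\mu_e=1$ has a nonnegative inner product with all its points. Since $s$ is free, this means that $\sum_e\mu_e\gamma_e=0$ and that $\sum_e\mu_e\phi_e(x,z^{v(e)})\ge0$ for every consistent family.

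By Lemma 2, the last condition holds exactly when some balanced family satisfies
$$\sum_{e:\,v(e)=v}\mu_e\phi_e(x,z)\ge g_v(z)\qquad\forall z\in\mathcal W$$
at every leaf $v$. Imposing these conditions for every tree, with separate variables $(\mu,g)$, gives the reformulation. □

## 5. The Role of the Assumptions

In each of the following cases, one assumption of Theorem 4 is dropped. The resulting problem is feasible but has no feasible piecewise affine policy.

**Example 2** (A Compact Nonconvex Set). Let $\mathcal W=\{(s,s^2)\mid s\in[0,1]\}$ and require $y(z_1)=z_2$. The only rule is $y(z_1)=z_1^2$. Thus the two-stage result for arbitrary sets does not extend to decisions made before all parameters are observed. □

**Example 3** (Uncertain Coefficients or Unbounded Integers). The constraint $zy(z)=1$ on $[1,2]$ forces $y(z)=1/z$. The constraints $z\le y(z)\le z+1$ and $y(z)\in\mathbb Z$ on $\mathbb R$ require infinitely many pieces. □

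**Example 4** (Disjoint Information Sets). Definition 2 of Zhen et al. (2018) also permits disjoint information sets, which our model excludes. Let $y_1$ observe only $z_1$ and $y_2$ only $z_2$. Take
$$\mathcal W=\{z\in[0,1]^2\times[0,2]^2\mid z_3\ge|z_1-z_2|,\ z_4\ge|2z_1-z_2|\},$$
and require
$$|y_1-y_2|\le2z_3,\qquad|4y_1-y_2|\le3z_4,\qquad y_2\ge2z_2-1 .$$
The rules $y_1=z_1^2$ and $y_2=z_2^2$ are feasible. In any feasible pair, both rules equal one function $f$ on $[0,1]$, with $f(s/2)=f(s)/4$ and $f(1)\ge1$. Its graph contains infinitely many points of a parabola, so it is not piecewise affine. □

## 6. Conclusions

For multistage robust linear problems with fixed recourse, convexity of the uncertainty set suffices for continuous piecewise affine rules to be optimal. These rules come from a static reformulation over the original set, whose exponent is optimal among uniform reformulations. Without the continuity requirement, optimality extends to bounded integer variables and finite unions of convex sets.

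On the theoretical side, two quantitative questions remain. For fixed stage sizes, the worst-case number of pieces in the continuous case lies between the orders $M^{P-1}$ and $M^{NP}$, and we have not determined it. The reformulation in Theorem 5 is finite, but it can grow at least exponentially with each elimination, and we do not claim that its size is optimal.

On the computational side, the full reformulations are large. A natural next step is to generate only the trees and affine certificates that a given instance needs.
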